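\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\def\E{\mathbb{E}}
\def\tP{\tilde{P}}
\def\tB{\tilde{B}}

\begin{document}

\title{A Short Proof of the Discounted Reward Approximation for Slowly Changing Finite State Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short proof of the main theorem of \citet{ZHG}, a first-order approximation to the expected discounted reward of a non-stationary finite state Markov chain. The hypotheses are theirs: over the first $(\log(1/\epsilon))^{1+\delta}$ steps, the $k$'th transition matrix equals $\tP+\epsilon a_k\tP^{(1)}$ up to an error $O(\epsilon^2(\log(1/\epsilon))^s)$, where $a_k$ grows at most polynomially. We substitute the approximation into the one-step equation for the reward and let the discount factor contract the error. No product of transition matrices is expanded, and no lemma is needed. The argument also shows that the exponent of the logarithm in the remainder, previously unspecified, can be taken to be $\max(s,0)$, and that this is best possible. Under the corresponding slow variation hypotheses, the same method gives corrections of every order, and treats the reward to a hitting time (given uniformly geometric exit) and the reward at a large time $n$ (given an irreducible aperiodic $\tP$).
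\end{abstract}

\section{Introduction}

Arrival rates, demands and failure rates often drift over time, and the Markov chains used to model them then have non-stationary transition probabilities. For such a chain, the expected discounted reward is no longer determined by one finite linear system. When the drift is slow, it is natural to freeze the transition matrix and add a correction for the drift.

\citet{ZHG} justified this procedure. Their main result (their Theorem 1) identifies the first-order correction for a finite state chain whose transition matrices admit a first-order expansion in a small parameter $\epsilon$ over an initial period of length $(\log(1/\epsilon))^{1+\delta}$. Their proof expands each product $P_1\cdots P_m$ by an induction with four error terms, solves the resulting Gronwall-type inequality, estimates three tails, and rearranges a double series. We know of no other proof of this theorem in the literature.

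In this paper, we check the approximation directly. Started from time $k$, the true reward, the frozen reward and the correction each satisfy a one-step recursion. When these recursions are subtracted, the terms of orders $1$ and $\epsilon$ cancel. What remains is a scalar inequality with contraction factor equal to the discount factor, and iterating it proves the theorem.

Section 2 contains this proof, which uses nothing beyond elementary norm inequalities. It then derives corrections of every order when the transition matrices can be expanded to that order. The later sections are not needed for the main theorem. Section 3 applies the method to the reward collected up to a hitting time, assuming uniformly geometric exit. Section 4 applies it to $\E r(X_n)$, assuming slow variation near time $n$ around an irreducible aperiodic matrix. Section 5 uses a two-state chain to show that, in the main theorem, neither our remainder nor the number of transitions our proof inspects can be improved. We do not revisit the results of \citet{ZHG} on short horizons, cumulative reward, general state spaces or continuous time.

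The ideas we use are classical. Bounding the error of a candidate value function by its residual in the one-step equation is standard in dynamic programming; see \citet{Puterman}, \citet{vDP} for perturbed reward processes, and \citet{BGH} for a more recent use. Adding a term of order $\epsilon$ to cancel the leading residual is the perturbed test function method; see \citet{Kushner}. Expansions constructed order by order from the Kolmogorov equations appear in \citet{KYZ}, \citet{MW} and \citet{YZ}, and Section 4 is particularly close to that work. A different proof of the main theorem could be assembled from the performance difference identity of \citet{KL}, given in non-stationary form by \citet{CA}. That route has two stages. After deriving the identity, one must either compare the laws of the true and frozen chains, as in \citet{TRPO}, or apply the identity again, as \citet{TVM} do for stationary chains, and then control a double sum. Placing the correction inside the candidate removes the second stage. The first- and second-order formulas below are due to \citet{ZHG}; our contribution is the short verification and the sharper remainders.

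\section{Verifying the Approximation for Discounted Reward}

Let $S$ be a finite set. For each $\epsilon>0$, let $X=(X_k:k\ge0)$ be an $S$-valued Markov chain with initial distribution $\mu$, whose $k$'th step is governed by the stochastic matrix $P_k=P_k(\epsilon)$. Distributions are written as rows and functions as columns, and an empty product of matrices is $I$. Fix a reward function $r$ and a discount rate $\alpha>0$, and put $\beta=e^{-\alpha}$. The quantity of interest is
\[
\kappa(\epsilon)=\E\sum_{j=0}^\infty \beta^j r(X_j)=\sum_{j=0}^\infty \beta^j\mu P_1\cdots P_j\,r .
\]
For rows $\eta$, columns $f$ and matrices $A$, we use the norms
\[
\|\eta\|=\sum_x|\eta(x)|,\qquad \|f\|=\max_x|f(x)|,\qquad \|A\|=\max_x\sum_y|A(x,y)|.
\]
They are submultiplicative, and stochastic matrices have norm $1$. Throughout, $L=\log(1/\epsilon)$ and $\epsilon$ is sufficiently small. The constant $c$ and the constants implicit in $O(\cdot)$ depend on neither $\epsilon$ nor the time index $k$.

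The following is Assumption 1 of \citet{ZHG}, with $a_k$ in place of their $a_{k1}$.

\begin{assumption}\label{a:1}
There are matrices $\tP$ and $\tP^{(1)}$, real numbers $(a_k:k\ge1)$ and $s$, and constants $\delta,p>0$ for which
\begin{itemize}
\item[i)] $\max_{1\le k\le L^{1+\delta}}\|P_k(\epsilon)-\tP-\epsilon a_k\tP^{(1)}\|=O(\epsilon^2L^s)$ as $\epsilon\downarrow0$;
\item[ii)] $|a_k|=O(k^p)$ as $k\to\infty$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{t:1}
Under Assumption \ref{a:1}, with $w=\max(s,0)$,
\begin{equation}\label{e:main}
\kappa(\epsilon)=\mu(I-\beta\tP)^{-1}r+\epsilon\beta\mu\sum_{j=0}^\infty a_{j+1}\beta^j\tP^j\tP^{(1)}(I-\beta\tP)^{-1}r+O(\epsilon^2L^w)
\end{equation}
as $\epsilon\downarrow0$.
\end{theorem}

Theorem 1 of \citet{ZHG} asserts \eqref{e:main} for some finite $w$. To prove it, we write down the three main terms of \eqref{e:main} as seen from an arbitrary time $k$.

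\begin{proof}[Proof of Theorem \ref{t:1}]
The matrix $\tP$ is stochastic, being the limit of $P_1(\epsilon)$. Put $\nu=(I-\beta\tP)^{-1}r$ and, for $k\ge0$,
\[
V_k=\sum_{j=0}^\infty\beta^jP_{k+1}\cdots P_{k+j}\,r,\qquad
u_k=\sum_{j=0}^\infty\beta^{j+1}a_{k+j+1}\tP^j\tP^{(1)}\nu,\qquad
z_k=V_k-\nu-\epsilon u_k .
\]
The remainder in \eqref{e:main} is $\mu z_0$. We have $\|V_k\|\le\|r\|/(1-\beta)$. For $k\ge1$ we also have $\|u_k\|=O(k^p)$, by ii) and the inequality $k+j+1\le k(j+2)$.

Separating the first term of each series gives
\[
V_{k-1}=r+\beta P_kV_k,\qquad \nu=r+\beta\tP\nu,\qquad u_{k-1}=\beta a_k\tP^{(1)}\nu+\beta\tP u_k ,
\]
and subtraction yields
\begin{equation}\label{e:key}
z_{k-1}=\beta\Big[P_kz_k+(P_k-\tP-\epsilon a_k\tP^{(1)})\nu+\epsilon(P_k-\tP)u_k\Big].
\end{equation}
Let $n=\lceil 2L/\alpha\rceil$, so that $\beta^n\le\epsilon^2$ and $n\le L^{1+\delta}$. For $1\le k\le n$, Assumption \ref{a:1} shows that the matrix multiplying $\nu$ is $O(\epsilon^2L^s)$ and that $\|P_k-\tP\|=O(\epsilon k^p)$. Hence
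\[
\|z_{k-1}\|\le\beta\|z_k\|+c\,\epsilon^2(L^s+k^{2p}).
\]
Iterating from $k=1$ to $k=n$, and using $\|z_n\|=O(1+\epsilon n^p)=O(1)$, we obtain
\[
|\mu z_0|\le\|z_0\|\le\beta^n\|z_n\|+c\,\epsilon^2\sum_{k=1}^\infty\beta^{k-1}(L^s+k^{2p})=O(\epsilon^2L^w).\qedhere
\]
\end{proof}

The proof uses condition i) only for the first $\lceil 2L/\alpha\rceil$ transitions. It also shows that the logarithm in the remainder is inherited entirely from that condition. For example, let $P_k(\epsilon)=P((k-1)\epsilon)$, where $P(\cdot)$ is twice continuously differentiable near $0$. Take $\tP=P(0)$, $\tP^{(1)}=P'(0)$ and $a_k=k-1$. By Taylor's theorem, the matrix multiplying $\nu$ in \eqref{e:key} is $O(\epsilon^2k^2)$, so $L^s$ may be replaced by $k^2$ in the last two displays. Summing the series for $u_0$, we find that
\[
\kappa(\epsilon)=\mu\nu+\epsilon\beta^2\mu\tP(I-\beta\tP)^{-2}\tP^{(1)}\nu+O(\epsilon^2),
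\]
with no logarithmic factor.

Corrections of higher order are obtained by cancelling further powers of $\epsilon$ in the same recursion. Fix an integer $q\ge1$.

\begin{assumption}\label{a:2}
There are matrices $\tP$ and $(A_k^{(i)}:k\ge1,\ 1\le i\le q)$, a real number $s$, and constants $\delta,p>0$ for which
\begin{itemize}
\item[i)] $\max_{1\le k\le L^{1+\delta}}\|P_k(\epsilon)-\tP-\sum_{i=1}^q\epsilon^iA_k^{(i)}\|=O(\epsilon^{q+1}L^s)$ as $\epsilon\downarrow0$;
\item[ii)] $\|A_k^{(i)}\|=O(k^p)$ as $k\to\infty$, for $1\le i\le q$.
\end{itemize}
\end{assumption}

Again $\tP$ is stochastic. For $k\ge0$, put $u_k^{(0)}=\nu=(I-\beta\tP)^{-1}r$ and
\[
u_k^{(i)}=\sum_{j=0}^\infty\beta^{j+1}\tP^j\sum_{h=1}^iA^{(h)}_{k+j+1}u^{(i-h)}_{k+j+1},\qquad 1\le i\le q .
\]
By induction on $i$, these series converge and $\|u_k^{(i)}\|=O(k^{ip})$ for $k\ge1$.

\begin{theorem}\label{t:2}
Under Assumption \ref{a:2}, with $w=\max(s,0)$,
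\[
\kappa(\epsilon)=\sum_{i=0}^q\epsilon^i\mu u_0^{(i)}+O(\epsilon^{q+1}L^w)
\]
as $\epsilon\downarrow0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:2}]
Write $A_k^{(0)}=\tP$, so that $u_{k-1}^{(i)}=\beta\sum_{h=0}^iA_k^{(h)}u_k^{(i-h)}$ for $1\le i\le q$. Let $V_k$ be as before, and put $v_k=\sum_{i=0}^q\epsilon^iu_k^{(i)}$ and $z_k=V_k-v_k$. In place of \eqref{e:key}, we get
\[
z_{k-1}=\beta\Big[P_kz_k+\Big(P_k-\sum_{h=0}^q\epsilon^hA_k^{(h)}\Big)v_k+\sum_{\substack{1\le h,i\le q\\ h+i>q}}\epsilon^{h+i}A_k^{(h)}u_k^{(i)}\Big].
\]
Let $n=\lceil(q+1)L/\alpha\rceil$. For $1\le k\le n$ we have $\|v_k\|=O(1)$, and therefore
\[
\|z_{k-1}\|\le\beta\|z_k\|+c\,\epsilon^{q+1}(L^s+k^{(q+1)p}).
\]
Since $\beta^n\|z_n\|=O(\epsilon^{q+1})$, iteration gives $\|z_0\|=O(\epsilon^{q+1}L^w)$.
\end{proof}

When $q=2$, $A_k^{(1)}=a_{k1}\tP^{(1)}$ and $A_k^{(2)}=\frac12a_{k2}\tP^{(2)}$, the coefficient of $\epsilon^2$ is
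\[
\frac12\sum_{k\ge1}\beta^ka_{k2}\,\mu\tP^{k-1}\tP^{(2)}\nu+\sum_{1\le k<l}\beta^la_{k1}a_{l1}\,\mu\tP^{k-1}\tP^{(1)}\tP^{l-k-1}\tP^{(1)}\nu .
\]
This recovers Theorem 2 of \citet{ZHG}, whose proof is omitted there.

\section{Verifying the Approximation for Reward to a Hitting Time}

In this section, exit from a set supplies the contraction that discounting supplied above. Suppose that $X$ starts in $C\subset S$, regard $\mu$ as a row indexed by $C$, and let $T$ be the first time at which $X$ lies outside $C$. Let $B_k$ be the restriction of $P_k$ to $C\times C$, and put $r_k(x)=r(x)+\sum_{y\notin C}P_k(x,y)r(y)$ for $x\in C$. We consider
\[
\psi(\epsilon)=\E\sum_{j=0}^Tr(X_j)=\sum_{j=0}^\infty\mu B_1\cdots B_j\,r_{j+1}.
\]
Define $\tB$ and $\tilde r$ from $\tP$ in the same way. Let $\tB^{(1)}$ be the restriction of $\tP^{(1)}$ to $C\times C$, and put $\tilde r^{(1)}(x)=\sum_{y\notin C}\tP^{(1)}(x,y)r(y)$.

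\begin{theorem}\label{t:3}
Let Assumption \ref{a:1} hold with $a_k=k-1$. Suppose that there are $l\ge1$ and $\theta\in(0,1)$ such that $\|B_{k+1}\cdots B_{k+l}\|\le\theta$ for all $k\ge0$ and $\epsilon>0$. Then, with $\nu=(I-\tB)^{-1}\tilde r$ and $w=\max(s,0)$,
\[
\psi(\epsilon)=\mu\nu+\epsilon\mu\tB(I-\tB)^{-2}\big(\tB^{(1)}\nu+\tilde r^{(1)}\big)+O(\epsilon^2L^w)
\]
as $\epsilon\downarrow0$.
\end{theorem}

This is Theorem 3 of \citet{ZHG} with an explicit $w$. (The leading term is misprinted there as $(I-\tB)^{-1}r$.)

\begin{proof}[Proof of Theorem \ref{t:3}]
A product of $j$ consecutive $B_k$'s has norm at most $\theta^{\lfloor j/l\rfloor}$. Letting $\epsilon\downarrow0$ gives the same bound for $\tB^j$. Put $b=\tB^{(1)}\nu+\tilde r^{(1)}$ and
\[
V_k=\sum_{j=0}^\infty B_{k+1}\cdots B_{k+j}\,r_{k+j+1},\qquad u_k=\sum_{j=0}^\infty(k+j)\tB^jb,\qquad z_k=V_k-\nu-\epsilon u_k .
\]
Then $\|V_k\|=O(1)$ and $\|u_k\|=O(k+1)$. Since $u_0=\tB(I-\tB)^{-2}b$, the remainder in the theorem is $\mu z_0$. The recursions $V_{k-1}=r_k+B_kV_k$, $\nu=\tilde r+\tB\nu$ and $u_{k-1}=(k-1)b+\tB u_k$ give $z_{k-1}=B_kz_k+\rho_k$, where
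\[
\rho_k=\big(r_k-\tilde r-\epsilon(k-1)\tilde r^{(1)}\big)+\big(B_k-\tB-\epsilon(k-1)\tB^{(1)}\big)\nu+\epsilon(B_k-\tB)u_k .
\]
For $1\le k\le n=\lfloor L^{1+\delta}\rfloor$, we have $\|\rho_k\|\le c\,\epsilon^2(L^s+k^2)$ and $\|z_k\|=O(1)$. Consequently,
\[
\|z_0\|\le\theta^{\lfloor n/l\rfloor}\|z_n\|+\sum_{k=1}^n\theta^{\lfloor(k-1)/l\rfloor}\|\rho_k\|=O(\epsilon^2L^w).\qedhere
\]
\end{proof}

\section{Verifying the Approximation for $\E r(X_n)$}

For the reward at a single time, we substitute into the forward equation, and the contraction comes from mixing. Let $\tP$ be an irreducible aperiodic stochastic matrix with stationary distribution $\tilde\pi$. Let $e$ be the column of ones, and put $\tilde\Pi=e\tilde\pi$. We use the standard facts that $\|\tP^j-\tilde\Pi\|\to0$ geometrically and that $Z=(I-\tP+\tilde\Pi)^{-1}$ exists \citep{KS}. Clearly $Ze=e$ and $Z\tP=\tP Z$.

\begin{theorem}\label{t:4}
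Let $\tP$ be irreducible and aperiodic, and let $m=m(\epsilon)<n=n(\epsilon)$ be integers with $m/L\to\infty$. Suppose that, for some matrix $\tP^{(1)}$,
\begin{equation}\label{e:back}
\max_{0\le k\le m}\|P_{n-k}(\epsilon)-\tP+\epsilon k\tP^{(1)}\|=O(\epsilon^2m^2)
\end{equation}
as $\epsilon\downarrow0$. Then
\[
\E r(X_n)=\tilde\pi r-\epsilon\tilde\pi\tP^{(1)}Z^2\tP r+O(\epsilon^2m^2).
\]
\end{theorem}

This contains Theorem 5 of \citet{ZHG}, where the remainder is $O(\epsilon^2m^3)$.

\begin{proof}[Proof of Theorem \ref{t:4}]
It suffices to argue along sequences $\epsilon\downarrow0$ on which $\epsilon m$ has a limit in $[0,\infty]$. If the limit is positive, the claim holds because its main terms are bounded. So assume that $\epsilon m\to0$. Applying the matrix in \eqref{e:back} with $k=m$ to $e$ gives $\|\tP^{(1)}e\|=O(\epsilon m)$, whence $\tP^{(1)}e=0$.

Let $H$ be the space of rows $z$ with $ze=0$. For $z\in H$, we have $zZ\in H$ and $zZ(I-\tP)=z$. Hence $g=\tilde\pi\tP^{(1)}Z$ and $h=g\tP Z$ lie in $H$, and
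\[
g(I-\tP)=\tilde\pi\tP^{(1)},\qquad h(I-\tP)=g\tP .
\]
For $0\le k\le m+1$, put $\eta_k=\tilde\pi-\epsilon(kg+h)$ and $z_k=\mu P_1\cdots P_{n-k}-\eta_k$. Then $z_k\in H$, both $\eta_k$ and $z_k$ are $O(1)$, and the remainder in the theorem is $z_0r$. The equations for $g$ and $h$ give
\[
\eta_{k+1}(\tP-\epsilon k\tP^{(1)})=\eta_k+\epsilon^2k\big((k+1)g+h\big)\tP^{(1)} .
\]
By \eqref{e:back}, it follows that $z_k=z_{k+1}P_{n-k}+O(\epsilon^2m^2)$ for $0\le k\le m$, with the error term in $H$.

On $H$, use the norm $\|z\|_*=\sum_{j\ge0}\|z\tP^j\|$. Since $z\tP^j=z(\tP^j-\tilde\Pi)$, there is $K\ge1$ with $\|z\|\le\|z\|_*\le K\|z\|$. Thus $\|z\tP\|_*=\|z\|_*-\|z\|\le(1-1/K)\|z\|_*$. Because $\|P_{n-k}-\tP\|=O(\epsilon m)\to0$, we get $\|zP_{n-k}\|_*\le\theta\|z\|_*$ for small $\epsilon$, where $\theta=1-1/(2K)$. Iteration yields
\[
\|z_0\|_*\le\theta^{m+1}\|z_{m+1}\|_*+O(\epsilon^2m^2),
\]
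and the first term is $O(\epsilon^2)$ because $m/L\to\infty$.
\end{proof}

\section{A Two-State Example}

We close by showing that Theorem \ref{t:1} is sharp in two respects. Let $S=\{0,1\}$, $X_0=0$ and $r(x)=x$. State $1$ is absorbing, and $P_k(0,1)=\gamma_k$. Take
\[
\tP=I,\qquad \tP^{(1)}=\begin{pmatrix}-1&1\\0&0\end{pmatrix},\qquad a_k=1 .
\]
The approximation in \eqref{e:main} is then $\epsilon\beta/(1-\beta)^2$. If $\gamma_k=\gamma$ for every $k$, the exact reward is
\[
\sum_{j=0}^\infty\beta^j\big(1-(1-\gamma)^j\big)=\frac{\beta}{(1-\beta)^2}\Big(\gamma-\frac{\beta\gamma^2}{1-\beta+\beta\gamma}\Big).
\]

First, let $\gamma=\epsilon-\epsilon^2L^s$. Assumption \ref{a:1} holds, and the remainder in \eqref{e:main} equals
\[
-\frac{\beta}{(1-\beta)^2}\Big(\epsilon^2L^s+\frac{\beta\gamma^2}{1-\beta+\beta\gamma}\Big).
\]
This is of exact order $\epsilon^2L^{\max(s,0)}$, so the exponent $w$ cannot be lowered.

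Second, fix $0<b<2/\alpha$ and put $N=\lfloor bL\rfloor$. Let $\gamma_k=\epsilon$ for $k\le N$ and $\gamma_k=1$ for $k>N$, so that $P_k=\tP+\epsilon\tP^{(1)}$ exactly for the first $N$ transitions. The chain with $\gamma_k\equiv\epsilon$ has remainder $O(\epsilon^2)$, and the present chain's reward is larger by
\[
\sum_{j>N}\beta^j(1-\epsilon)^j\ge\beta(1-\epsilon)^{N+1}\epsilon^{\alpha b}.
\]
Since $(1-\epsilon)^{N+1}\to1$ and $\alpha b<2$, relation \eqref{e:main} fails for every $w$. Thus the constant $2/\alpha$ in the number of transitions inspected by our proof cannot be reduced.

\begin{thebibliography}{99}

\bibitem[Braverman et~al.(2018)]{BGH}
Braverman, A., I. Gurvich, J. Huang. 2018. On the Taylor expansion of value functions. arXiv:1804.05011.

\bibitem[Chen and Allen(2025)]{CA}
Chen, Z., T.~T. Allen. 2025. Non-stationary and varying-discounting Markov decision processes for reinforcement learning. arXiv:2511.17598.

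\bibitem[Kakade and Langford(2002)]{KL}
Kakade, S., J. Langford. 2002. Approximately optimal approximate reinforcement learning. \emph{Proc. 19th International Conference on Machine Learning}.

\bibitem[Kemeny and Snell(1960)]{KS}
Kemeny, J.~G., J.~L. Snell. 1960. \emph{Finite Markov Chains}. Van Nostrand.

\bibitem[Khasminskii et~al.(1996)]{KYZ}
Khasminskii, R.~Z., G. Yin, Q. Zhang. 1996. Asymptotic expansions of singularly perturbed systems involving rapidly fluctuating Markov chains. \emph{SIAM J. Appl. Math.} 56, 277--293.

\bibitem[Kushner(1984)]{Kushner}
Kushner, H.~J. 1984. \emph{Approximation and Weak Convergence Methods for Random Processes, with Applications to Stochastic Systems Theory}. MIT Press.

\bibitem[Massey and Whitt(1998)]{MW}
Massey, W.~A., W. Whitt. 1998. Uniform acceleration expansions for Markov chains with time-varying rates. \emph{Ann. Appl. Probab.} 8, 1130--1155.

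\bibitem[Puterman(1994)]{Puterman}
Puterman, M.~L. 1994. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley.

\bibitem[Schulman et~al.(2015)]{TRPO}
Schulman, J., S. Levine, P. Abbeel, M. Jordan, P. Moritz. 2015. Trust region policy optimization. \emph{Proc. 32nd International Conference on Machine Learning}.

\bibitem[Tang et~al.(2020)]{TVM}
Tang, Y., M. Valko, R. Munos. 2020. Taylor expansion policy optimization. arXiv:2003.06259.

\bibitem[van Dijk and Puterman(1988)]{vDP}
van Dijk, N.~M., M.~L. Puterman. 1988. Perturbation theory for Markov reward processes with applications to queueing systems. \emph{Adv. Appl. Probab.} 20, 79--98.

\bibitem[Yin and Zhang(2005)]{YZ}
Yin, G.~G., Q. Zhang. 2005. \emph{Discrete-Time Markov Chains: Two-Time-Scale Methods and Applications}. Springer.

\bibitem[Zheng et~al.(2018)]{ZHG}
Zheng, Z., H. Honnappa, P.~W. Glynn. 2018. Approximating performance measures for slowly changing non-stationary Markov chains. arXiv:1805.01662.

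\end{thebibliography}

\end{document}
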